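# Stochastic Second-order Optimization from a Single Sub-sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-sampled trust region and cubic regularization methods reach gradient norm $\varepsilon$ and curvature at least $-\gamma$ in $O(\varepsilon^{-3/2}+\gamma^{-3})$ iterations, but they draw new components at every iteration. We give an adaptive trust region method with the same iteration complexity that draws its sub-sample only once. In dimension $d$, with $\alpha=\min\{\varepsilon,\gamma\}$, the sub-sample has size $\alpha^{-2}+d/\alpha$ up to a sub-polynomial factor. Variance reduction uses $\varepsilon^{-3}+\gamma^{-5}$ components, and uniform convergence uses $d/\alpha^2$. For $d\le1/\alpha$ our size is essentially that of one minibatch, and we prove a matching lower bound. The main tool is a polynomial-time reweighting scheme that keeps a reused sample Hessian accurate in spectral norm.

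## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

where the components are smooth, possibly non-convex, and too numerous to read in full. Second-order methods choose a step from the model

$$m_k(s)=\langle g_k,s\rangle+\tfrac12\langle s,B_ks\rangle,$$

in which $g_k$ and $B_k$ estimate the gradient and Hessian at $x_k$.

Liu, Liu, Hsieh and Tao [1] analyze a stochastic trust region method (STR) and a stochastic adaptive cubic method (SARC), with sub-sampled gradients, Hessians and function values. Their strongest result, Theorem 2, bounds the number of successful iterations by $O(\varepsilon^{-3/2}+\gamma^{-3})$. These exponents are optimal in high dimension even with exact derivatives [2, 3], so the room for improvement lies in the sampling.

Each iteration in [1] uses a new batch of size at least of order $\varepsilon^{-2}+\gamma^{-2}$. An old batch cannot simply be kept, because the iterates depend on it and may move to points where it is inaccurate. We show that it can be kept if it is reweighted. Our contributions are the following.

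- We construct a sub-sampling scheme that answers a long sequence of adaptive matrix queries in spectral norm. Apart from a sub-polynomial factor, reuse only adds a term proportional to the memory of the method asking the queries.
- We use the scheme in a trust region method that adapts its radius from sub-sampled function values. Only the average $f$ needs a Lipschitz Hessian.
- We prove that the resulting sample size is nearly optimal whenever $d\le1/\min\{\varepsilon,\gamma\}$.

### 1.1 Our results

Put $\alpha=\min\{\varepsilon,\gamma\}$ and $K_*=\varepsilon^{-3/2}+\gamma^{-3}$. Our method takes $O(K_*)$ iterations. The table compares its other costs, omitting problem constants and sub-polynomial factors. The number of distinct components is also always at most $n$.

| Method | Distinct components | Component evaluations |
|---|---|---|
| SARC [1], not counting function samples | $K_*\alpha^{-2}$ | $K_*\alpha^{-2}$ |
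| Variance reduction (Wu et al., see [4]) | $\varepsilon^{-3}+\gamma^{-5}$ | $\varepsilon^{-3}+\gamma^{-5}$ |
| One unweighted sample and a union bound | $d\alpha^{-2}$ | $K_*d\alpha^{-2}$ |
| **Theorem 2** | $\alpha^{-2}+d\alpha^{-1}$ | $\varepsilon^{-3}+\gamma^{-5}+d(\varepsilon^{-2}+\gamma^{-4})$ |
| **Theorem 3 (lower bound)** | $\alpha^{-2}$ | |

**Standard tolerance.** For $\gamma=\sqrt\varepsilon$ and $d\le1/\varepsilon$, the method takes $O(\varepsilon^{-3/2})$ iterations and makes $\varepsilon^{-3-o(1)}$ evaluations. It reads only $\varepsilon^{-2-o(1)}$ components.

**Small curvature tolerance.** For $\gamma\le\varepsilon$ and $d\le1/\gamma$, the three costs are $O(\gamma^{-3})$, $\gamma^{-5-o(1)}$ and $\gamma^{-2-o(1)}$.

In both cases the first two exponents equal the best known under our assumptions, and the third is optimal.

### 1.2 Related Work

Cubic regularization and its adaptive form were analyzed in [5, 6], and sub-sampled versions appear in [7, 8, 1]. Shen et al. [9] obtained the $\varepsilon^{-3/2}$ rate for a stochastic trust region method.

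Arjevani et al. [3] proved an evaluation bound of $\varepsilon^{-3}+\varepsilon^{-2}\gamma^{-2}+\gamma^{-5}$. As reported in [4], Wu et al. removed the middle term by combining dyadic gradient tracking with randomly signed curvature steps. We borrow this combination. Chen et al. [4] obtain $\varepsilon^{-3}+\gamma^{-3}$ when every component has a Lipschitz Hessian. Zhou [10] gives near-optimal finite-sum bounds with methods that read all $n$ components. The lower bounds in these papers count evaluations, so they do not preclude reading fewer components.

Foster et al. [11] studied the difference between evaluations and samples for convex problems. For non-convex problems, uniform convergence costs a factor $d$ [12]. Lowy, Ullman and Wright [13] use a warm start from the exponential mechanism, which is not polynomial-time in general. Without its privacy terms, their bound amounts to $d^{1/3}\varepsilon^{-2}$ samples at $\gamma=\sqrt\varepsilon$. Ours is smaller for $1\ll d\ll\varepsilon^{-3/2}$. Liu and Talwar [14] ask whether the $\varepsilon^{-3}$ sample bound can be improved in low dimension.

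Sample reuse is the subject of adaptive data analysis [15, 16], where restricted analysts have also been considered [17]. Gribelyuk et al. [18] study whether the cost of adaptivity can be separated from the $\alpha^{-2}$ term for scalar queries. A scalar guarantee does not suffice for Hessians, since entrywise error $\alpha$ allows spectral error $d\alpha$.

Our scheme draws on four earlier ideas: description-length arguments [15], updating only after a mistake [19], the nested blocks of Nisan's generator [20], and matrix multiplicative weights for density matrices [21]. We combine the last of these with chaining, so that the description length of each Hessian correction is proportional to the progress it makes.

Section 2 states the assumptions. Section 3 develops the sub-sampling scheme, Section 4 the trust region method, and Section 5 the lower bound. Section 6 concludes, and the appendices contain the proofs.

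## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. For $u\in\mathbb R^m$, let $\|u\|_m^2=m^{-1}\sum_i u_i^2$.

**Assumption 1 (Lipschitz Hessian).** The Hessian of $f$ is $L$-Lipschitz.

**Assumption 2 (Bounds).** Each $f_i$ is twice continuously differentiable, with $\|\nabla f_i\|\le\kappa_1$ and $\|\nabla^2f_i\|\le\kappa_2$ everywhere. Also $f(x_0)-\inf f\le\Delta$.

Both follow from Assumptions 1 and 3 of [1], with $\Delta=2\kappa_f$ in the notation of that paper. We take $0<\varepsilon\le\kappa_1$ and $0<\gamma\le\kappa_2$.

**Definition 1.** A point $x$ is *$(\varepsilon,\gamma)$-optimal* if $\|\nabla f(x)\|\le\varepsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\gamma$.

An *evaluation* returns the value, gradient and Hessian of one component at one point. Running times refer to real arithmetic with exact eigendecompositions and exponentials.

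Let $z_1,\dots,z_m$ be independent and uniform in $[n]$. For a function $\psi$ on $[n]$, write $\mu\psi$ for its mean over $[n]$ and $\mu_m\psi$ for its sample mean. With independent uniform signs $\xi_i$, define

$$\operatorname{Rad}(\mathcal F)=\mathbb E\sup_{\psi\in\mathcal F}\frac1m\sum_i\xi_i\psi(z_i).$$

We use the following known inequalities.

**Lemma 1.**

(a) ([22, Theorem 2.1]) Suppose the functions in $\mathcal F$ take values in $[-1,1]$ and have variance at most $s^2$. With probability at least $1-e^{-\beta}$,

$$\sup_{\psi\in\mathcal F}(\mu\psi-\mu_m\psi)\le4\operatorname{Rad}(\mathcal F)+s\sqrt{2\beta/m}+3\beta/m.$$

Moreover, the contraction inequality gives $\operatorname{Rad}(\{\psi^2:\psi\in\mathcal F\})\le2\operatorname{Rad}(\mathcal F)$.

(b) ([23]) If $\phi$ takes values in the symmetric $p\times p$ matrices of norm at most one, then

$$\mathbb E\Big\|\frac1m\sum_i\xi_i\phi(z_i)\Big\|\le\sqrt{\frac{2\log(2p)}m},\qquad \Pr(\|\mu_m\phi-\mu\phi\|>a)\le2pe^{-ma^2/32}.$$

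## 3 Sub-sampling with reuse

A *query* is a map $\phi$ from $[n]$ to the symmetric $p\times p$ matrices of norm at most one, where $p\ge2$. Given a sample and a vector $u\in\mathbb R^m$, we estimate $\mu\phi$ by

$$M_\phi(u)=\frac1m\sum_{i=1}^m(1+u_i)\phi(z_i).$$

For a failure probability $e^{-\beta}$, an unweighted mean needs about $\beta/a^2$ samples to reach accuracy $a$. The first lemma shows that accurate weights exist once the sample size is about $a^{-2}+\beta/a$.

**Lemma 2.** Fix at most $T$ queries, $a\in(0,1]$, $\beta>0$, and an integer $\Lambda\ge1$ with $2^{-\Lambda}\le a$. Suppose

$$m\ge2048a^{-2}\log(2pT)+32\beta/a.$$

With probability at least $1-2(\Lambda+1)e^{-\beta}$, there is a vector $u^*$ such that

$$\|u^*\|_m^2\le16\beta/m\le1,\qquad \|M_\phi(u^*)-\mu\phi\|\le a\quad\text{for all these queries}.$$

We will move toward $u^*$ by comparing the sample with a more accurate one. The comparison must reveal little about that second sample. Sending an eigenvector would take about $d$ bits, so we describe eigenvectors through the first sample instead.

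**Lemma 3.** Let $A_1,\dots,A_m$ be symmetric $p\times p$ matrices of norm at most one, let $v$ be a unit vector, and let $\nu\ge1$. One can compute a matrix $X_\nu\succeq0$ of trace one such that

$$\max_i|\langle X_\nu-vv^\top,A_i\rangle|\le2^{-\nu}.$$

It is determined by $A_1,\dots,A_m$, by $\nu$, and by a list of at most $4^{\nu+1}\log p$ signed indices from $[m]$.

**Procedure Correct$(u,Y)$,** for a query $\phi$ and parameters $a,\Lambda$.

1. Put $A_i=\phi(z_i)$. Choose a unit vector $v$ and a sign $\theta$ with $\theta v^\top(M_\phi(u)-Y)v=\|M_\phi(u)-Y\|$.
2. Set $X_0=0$ and compute $X_1,\dots,X_\Lambda$ by Lemma 3. Put $W_\nu=\theta(X_\nu-X_{\nu-1})$.
3. Choose the $\nu$ that maximizes $\langle W_\nu,M_\phi(u)-Y\rangle$.
4. Replace each $u_i$ by $u_i-\frac{a4^\nu}{9}\langle W_\nu,A_i\rangle$.

The *message* of this call consists of $\theta$, $\nu$ and the lists for $X_\nu$ and $X_{\nu-1}$. The update can be reproduced from the message and the $A_i$, without knowing $Y$.

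**Lemma 4.** Suppose $2^{-\Lambda}\le a\le e$, and suppose

$$\|u-u^*\|_m\le1,\qquad\|M_\phi(u^*)-Y\|\le e,\qquad\|M_\phi(u)-Y\|>7\Lambda e.$$

Then Correct decreases $\|u-u^*\|_m^2$ by at least $a^24^\nu/9$, where $\nu$ is the chosen index.

Both the message length and the progress are proportional to $4^\nu$. This is why no power of $p$ appears in the sample size.

A *client* is a deterministic procedure with a fixed initial state and at most $2^b$ states, where $b\ge1$. It runs for at most $T$ rounds. In each round its state specifies a query and a *channel* $c\in[q]$, whose required accuracy is $\alpha_c\in(0,1]$. Its next state is a function of the round, the current state and the answer.

Fix $\delta\in(0,1)$. Let $\ell$ be the least integer that is at least $q$, at least $\log_2(Tbp/(\delta\min_c\alpha_c))$, and at least a sufficiently large absolute constant. Set

$$h=\lceil\sqrt\ell\rceil,\qquad R=2^h,\qquad J=2h+1,\qquad\Lambda=2\ell,$$

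$$e_{c,j}=\alpha_c(15\Lambda)^{1-j},\qquad a_c=e_{c,J},\qquad b_j=1+bR^{-\max\{0,j-h\}},$$

$$m_c=\left\lceil\ell^5R\,(a_c^{-2}+b/a_c)\right\rceil.$$

**Algorithm 1: Reusable sub-sample.** For each channel $c$ and level $j\in[J]$, draw an independent uniform sample $S_{c,j}$ of size $m_c$. It carries a vector $u_{c,j}$, and $u_{c,J}=0$ throughout. In round $t=0,1,\dots$, do the following.

1. For each $j<J$ such that $R^j$ divides $t$, set $u_{c,j}=0$ for all $c$ and empty the *record* of level $j$.
2. Receive a channel $c$ and a query $\phi$. Let $M_j$ denote the current value of $M_\phi(u_{c,j})$ on $S_{c,j}$.
3. For $j=J-1,\dots,1$, repeat the following while $\|M_j-M_{j+1}\|>14\Lambda e_{c,j+1}$:
   - Apply Correct$(u_{c,j},M_{j+1})$ with $a=a_c$.
   - Append $t$ and the message to the record of level $j$, using a prefix-free code.
   - Abort if this record exceeds $b_j$ bits.
4. Answer $M_1$.

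**Theorem 1.** For every client, with probability at least $1-\delta$, Algorithm 1 never aborts and every answer on channel $c$ is within $\alpha_c$ of $\mu\phi$ in spectral norm. Channel $c$ uses

$$Jm_c\le\exp\!\big(O(\sqrt\ell\log\ell)\big)\left(\frac1{\alpha_c^2}+\frac b{\alpha_c}\right)$$

indices, and its queries are evaluated only at those indices. The running time is polynomial in $2^\ell$.

## 4 Stochastic Trust Region method

The method takes an initial parameter $\sigma_0>0$ and a horizon $K$. It does not use $L$. Define

$$\varepsilon_B=\min\Big\{\frac\gamma{32},\frac{\sqrt{\sigma_0\varepsilon}}8\Big\},\qquad \zeta=\min\Big\{\frac\varepsilon{16\kappa_2},\frac\Delta{4K\kappa_1}\Big\},\qquad\omega=\kappa_1\zeta.$$

All estimates come from one instance of Algorithm 1, with $p=d+1$, $T=4K$ and $\delta=1/10$. A vector $w$ is represented by the matrix $\left(\begin{smallmatrix}0&w^\top\\w&0\end{smallmatrix}\right)$, which has the same norm. Scalars and $d\times d$ matrices are padded with zeros. The method halts with failure if Algorithm 1 aborts or gives an answer of norm above two.

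**Gradient estimates.** Let $I=\lceil\log_2(32\kappa_1/\varepsilon)\rceil$. For $0\le l\le I$, put $D_l=2^{-l}\kappa_1/\kappa_2$ and open a channel of accuracy

$$\alpha_l=\frac{\varepsilon}{128(I+1)\kappa_2D_l}\le1.$$

We store anchors $y_0,\dots,y_I$ and vectors $\hat g_0,\dots,\hat g_I$, with the convention $\nabla f_i(y_{-1})=0$. To *refresh scale $l$* at $x_k$:

- Query $(\nabla f_i(x_k)-\nabla f_i(y_{l-1}))/(2\kappa_2D_l)$ on channel $l$.
- Multiply the answer by $2\kappa_2D_l$, round its coordinates to multiples of $\varepsilon/(64(I+1)\sqrt d)$, and store the result as $\hat g_l$.
- Set $y_l=\dots=y_I=x_k$ and $\hat g_{l+1}=\dots=\hat g_I=0$.

At $k=0$ we refresh scale $0$. At later iterations we refresh the smallest $l$ with $\|x_k-y_l\|>D_l$, if there is one. In all cases $g_k=\sum_l\hat g_l$.

**Hessian and function estimates.** One further channel has accuracy $\varepsilon_B/\kappa_2$. Querying $\nabla^2f_i(x_k)/\kappa_2$ on it and rescaling gives $B_k$. The same channel estimates

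$$Q_k(w)=f(x_k+w)-f(x_k)-\langle\nabla f(x_k),w\rangle.$$

For this we query the corresponding expression for $f_i$, divided by $\kappa_2\|w\|^2/2$. The rescaled answer is $\hat Q_k(w)$, and $\hat Q_k(0)=0$.

**Algorithm 2: STR with one sub-sample.** For $k=0,\dots,K-1$, do the following.

1. Obtain $g_k$ and then $B_k$. Set $r_k=\frac14\sqrt{\varepsilon/\sigma_k}$ and $\rho_k=\gamma/(2\sigma_k)$.
2. Choose a step $s_k$ or stop.
   - *Gradient step,* if $\|g_k\|>3\varepsilon/4$. Starting at $s=0$, take normalized gradient descent steps on $m_k$, each of length $r_k/\lceil4\kappa_2r_k/\varepsilon\rceil$. Stop when $\|g_k+B_ks\|\le\varepsilon/2$ or the total length reaches $r_k$. Call the endpoint $s_k$ and the total length $t_k$.
   - *Curvature step,* if $\|g_k\|\le3\varepsilon/4$ and $\lambda_{\min}(B_k)<-\gamma/2$. Let $s_k$ be an eigenvector for $\lambda_{\min}(B_k)$ of length $\rho_k$.
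   - Otherwise return $x_k$.
3. Round the coordinates of $s_k$ toward zero to multiples of $\zeta/\sqrt d$, giving $\bar s_k$. Let $\eta_k$ be the least multiple of $\omega$ that is at least
$$\tfrac12s_k^\top B_ks_k+\varepsilon_B\|s_k\|^2+\tfrac16\sigma_k\|s_k\|^3+2\omega.$$
4. The iteration is *successful* if $\hat Q_k(\bar s_k)\le\eta_k$ and $\hat Q_k(-\bar s_k)\le\eta_k$.
5. After a success, set $x_{k+1}=x_k+\bar s_k$ for a gradient step, or $x_{k+1}=x_k+\xi_k\bar s_k$ for a curvature step, where $\xi_k$ is an independent uniform sign. Set $\sigma_{k+1}=\max\{\sigma_0,\sigma_k/2\}$.
6. After an unsuccessful iteration, set $x_{k+1}=x_k$ and $\sigma_{k+1}=2\sigma_k$.

Let

$$N=16+d+K+\kappa_1+\kappa_2+\Delta^{-1}+\sigma_0^{-1}+\varepsilon^{-1}+\gamma^{-1}.$$

The notation $\widehat O(\cdot)$ hides a factor $\exp(O(\sqrt{\log N}\log\log N))=N^{o(1)}$.

**Lemma 5.** For fixed signs $(\xi_k)$, Algorithm 2 is a client with $b=O(d\log^2N)$. As long as all answers have their required accuracy,

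$$\|g_k-\nabla f(x_k)\|\le\frac\varepsilon{16},\quad\|B_k-\nabla^2f(x_k)\|\le\varepsilon_B,\quad|\hat Q_k(w)-Q_k(w)|\le\frac{\varepsilon_B}2\|w\|^2\tag{1}$$

for $w=\pm\bar s_k$.

### 4.1 Bounds on the radius and the decrease

Put $\bar\sigma=\max\{\sigma_0,2L\}$, $r_{\min}=\frac14\sqrt{\varepsilon/\bar\sigma}$ and $\rho_{\min}=\gamma/(2\bar\sigma)$.

**Lemma 6.** While (1) holds, the following statements are true.

(a) An iteration that takes a trial step with $\sigma_k\ge L$ is successful. Hence $\sigma_k\le\bar\sigma$, $r_k\ge r_{\min}$ and $\rho_k\ge\rho_{\min}$.

(b) A successful gradient step decreases $f$ by at least $\varepsilon t_k/8-4\omega$. If also $t_k<r_{\min}$, then $\|\nabla f(x_{k+1})\|\le11\varepsilon/16$.

(c) A successful curvature step decreases $f$ by at least $\gamma\rho_k^2/10-4\omega$ on average over $\xi_k$.

(d) A returned point is $(\varepsilon,\gamma)$-optimal.

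### 4.2 Convergence, iteration complexity and sample size

Define

$$K_0=128\Delta\bar\sigma^{1/2}\varepsilon^{-3/2}+320\Delta\bar\sigma^2\gamma^{-3}+2+\log_2(\bar\sigma/\sigma_0).$$

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $K>10K_0$. Algorithm 2 runs in time polynomial in $N$. It accesses only a sub-sample, drawn before the first iteration, of size

$$\widehat O\left(\frac{\kappa_1^2}{\varepsilon^2}+\frac{\kappa_2^2}{\varepsilon_B^2}+d\Big(\frac{\kappa_1}\varepsilon+\frac{\kappa_2}{\varepsilon_B}\Big)\right).\tag{2}$$

With probability at least $2/3$, both of the following hold.

1. It returns an $(\varepsilon,\gamma)$-optimal point within $10K_0+1$ iterations.
2. For fixed $\kappa_1,\kappa_2,L,\Delta,\sigma_0$, its number of evaluations is
$$\widehat O\big(\varepsilon^{-3}+\gamma^{-5}+d(\varepsilon^{-2}+\gamma^{-4})\big).\tag{3}$$

For fixed problem constants, (2) is $\widehat O(\alpha^{-2}+d/\alpha)$. The horizon enters (2) only through the sub-polynomial factor, so a polynomial overestimate of $L$ is enough for choosing $K$.

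## 5 Lower bound on the sample size

**Theorem 3.** Let $d\ge1$, $\alpha=\min\{\varepsilon,\gamma\}\le1/8$ and $n\ge1280\alpha^{-2}$. Suppose a randomized algorithm returns an $(\varepsilon,\gamma)$-optimal point with probability at least $2/3$ on every instance with $\kappa_1=\kappa_2=L=8$ and $\Delta=16$. Then it accesses at least $\alpha^{-2}/250$ distinct components in the worst case. This holds even if each accessed component is revealed completely.

## 6 Conclusion

The iteration bound of [1] can be attained with one reweighted sub-sample. When $d\le1/\min\{\varepsilon,\gamma\}$, its size is optimal up to a sub-polynomial factor. We have not determined the optimal size for larger $d$, and in very high dimension fresh sampling remains better. The result is theoretical: the hidden factor and the cost of reweighting are large, and we report no experiments.

## Appendix A. Proofs for sub-sampling

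**Proof of Lemma 2.** Let $\Phi(i)$ be the block-diagonal matrix formed from the queries, and let

$$\mathcal F=\{i\mapsto\langle W,\Phi(i)\rangle:W=W^\top,\ \|W\|_*\le1\}.$$

Put $r=4\sqrt{\beta/m}$. Norm duality and the bilinear minimax theorem give

$$\min_{\|u\|_m\le r}\|\mu\Phi-M_\Phi(u)\|=\max_{\psi\in\mathcal F}\Big(\mu\psi-\mu_m\psi-r\sqrt{\mu_m\psi^2}\Big).\tag{4}$$

It remains to bound the right side by $a$.

Set $\eta=a/32$. The hypothesis and Lemma 1(b) give $\operatorname{Rad}(\mathcal F)\le\eta$ and $\beta/m\le\eta$. For each $s\in\{1,2^{-1},\dots,2^{-\Lambda}\}$, apply Lemma 1(a) to the class $\{\psi\in\mathcal F:\mu\psi^2\le s^2\}$ and to its squares. Both classes have variances at most $s^2$. With the stated probability, every such $s$ and $\psi$ satisfy

$$\mu\psi-\mu_m\psi\le7\eta+s\sqrt{2\beta/m},\qquad\mu\psi^2-\mu_m\psi^2\le11\eta+s\sqrt{2\eta}.$$

If $\mu\psi^2\le4^{-\Lambda}$, the first bound is at most $7\eta+a/4\le a$.

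Otherwise choose $s$ with $s^2/4<\mu\psi^2\le s^2$. Since $s\sqrt{2\eta}\le s^2/8+4\eta$, the second bound gives $s^2\le8\mu_m\psi^2+120\eta$. Substituting this into the first bound gives

$$\mu\psi-\mu_m\psi\le r\sqrt{\mu_m\psi^2}+23\eta.$$

Thus (4) is at most $a$. ∎

**Proof of Lemma 3.** Put $\eta=2^{-\nu}$. Start from $H=0$ and write $X=e^H/\operatorname{tr}e^H$. While some index $i$ and sign $\theta$ satisfy $\theta\langle vv^\top-X,A_i\rangle>\eta$, add $E=\eta\theta A_i/2$ to $H$ and record $(i,\theta)$.

The potential $\log\operatorname{tr}e^H-v^\top Hv$ is non-negative and starts at $\log p$. The Golden–Thompson inequality $\operatorname{tr}e^{H+E}\le\operatorname{tr}(e^He^E)$ and the bound $e^E\preceq\mathrm{Id}+E+E^2$ show that each update changes the potential by at most

$$\langle X-vv^\top,E\rangle+\eta^2/4\le-\eta^2/4.$$

There are therefore at most $4\eta^{-2}\log p$ updates. The final $X$ is the required matrix. ∎

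**Proof of Lemma 4.** Let

$$E=M_\phi(u)-M_\phi(u^*)=\frac1m\sum_i(u_i-u_i^*)A_i.$$

Lemma 3 and the Cauchy–Schwarz inequality give

$$\sum_{\nu=1}^\Lambda\langle W_\nu,E\rangle=\theta\langle X_\Lambda,E\rangle\ge\theta v^\top Ev-2^{-\Lambda}\ge7\Lambda e-2e\ge5\Lambda e.$$

So some index has $\langle W_\nu,E\rangle\ge5e$. Since $\|W_\nu\|_*\le2$, the quantities $\langle W_\nu,E\rangle$ and $\langle W_\nu,M_\phi(u)-Y\rangle$ differ by at most $2e$ for every $\nu$. The chosen index therefore satisfies $\langle W_\nu,E\rangle\ge e\ge a$.

For that index, put $w_i=\langle W_\nu,A_i\rangle$. Then $m^{-1}\sum_iw_i(u_i-u_i^*)\ge a$. Also $|w_i|\le3\cdot2^{-\nu}$ by Lemma 3; for $\nu=1$ this uses $|v^\top A_iv|\le1$. With $\lambda=a4^\nu/9$,

$$\|u-\lambda w-u^*\|_m^2-\|u-u^*\|_m^2\le-2\lambda a+9\lambda^24^{-\nu}=-a^24^\nu/9.\qquad∎$$

**Proof of Theorem 1.** For large $\ell$ we have $(15\Lambda)^{2h}\le2^\ell$. Hence $2^{-\Lambda}\le a_c$ and $\log_2m_c\le7\ell$. By Lemma 3, a record entry with index $\nu$ takes at most $C_0\ell^24^\nu$ bits, for an absolute constant $C_0$.

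The bound on $Jm_c$ follows from the definitions. The record limits bound the number of calls to Correct, and Lemma 3 bounds the cost of each call. This gives the running time.

A *$j$-block* is an interval of $R^j$ rounds that starts at a multiple of $R^j$, truncated at $T$. These blocks are nested. Since $R^h\ge\max\{T,b\}$, there is only one $j$-block for each $j\ge h$.

*Step 1: counting the possible query lists.* Fix a $j$-block, and fix the samples of all channels at levels below $j$. We construct a family of query lists that does not depend on the samples at levels $j$ and above.

For $j=1$, take the lists specified by all sequences of $R$ states. There are at most $2^{Rb}$ of them.

For $j\ge2$, specify the client's state at the start of the block. For each $(j-1)$-block inside it, also specify a level-$(j-1)$ record of at most $b_{j-1}$ bits. These data allow the block to be replayed. All vectors at levels below $j$ are zero at its start. In each round, the recorded messages and the level-$(j-1)$ samples determine $M_{j-1}$. Algorithm 1 then determines $M_{j-2},\dots,M_1$, and the client determines its next state. We stop the replay if a record is invalid or an abort occurs. The replay lists all queries encountered, including the one at which it stops.

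For $2\le j\le h$, this gives at most $2^{b+R(b+2)}$ lists. For $j>h$, the starting state is fixed and there is only one record, so there are at most $2^{b_{j-1}+1}$ lists. In every case there are at most $2^{3Rb_j}$ lists. For $j=J$ there are at most eight, because $b_{J-1}\le2$.

If the actual run has not aborted before round $t$, then the queries in its current $j$-block, through round $t$, form a prefix of one of these lists. Indeed, it suffices to replay the messages sent before round $t$.

*Step 2: a good event.* For $j<J$, put $\beta_j=\ell Rb_j$. The size $m_c$ satisfies the hypothesis of Lemma 2 with $a=a_c$ and $\beta=\beta_j$. Conditionally on the lower levels, apply that lemma to $S_{c,j}$ and the channel-$c$ queries of each list. The total failure probability over all levels, channels, blocks and lists is at most

$$\sum_{j<J}\ell\,T\,2^{3Rb_j}\cdot2(\Lambda+1)e^{-\ell Rb_j}\le\delta/2.$$

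At level $J$, apply Lemma 1(b) to the at most $8T$ listed queries. With probability at least $1-\delta/2$, each unweighted mean is within the corresponding $a_c$ of the true mean. Assume that both events hold.

*Step 3: accuracy and absence of aborts.* We show that the loop at level $j$ finishes without aborting and that

$$\|M_j-\mu\phi\|\le e_{c,j}.\tag{5}$$

We use induction over the rounds and, within a round, downward induction on $j$. Step 2 gives (5) for $j=J$.

Let $j<J$. For each channel $c$, Steps 1 and 2 provide a vector $u_c^*$ with

$$\|u_c^*\|_{m_c}^2\le16\beta_j/m_c\le1.$$

This vector is $a_c$-accurate on all queries of that channel in the current $j$-block, including the present round.

At each correction in this block, the target $M_{j+1}$ satisfies (5) by induction. It is therefore within $2e_{c,j+1}$ of $M_\phi(u_c^*)$. Starting from $u_{c,j}=0$, apply Lemma 4 to the corrections in order, with $e=2e_{c,j+1}$. The distance to $u_c^*$ decreases each time, so it stays at most one. Summing the decreases over the corrections on channel $c$, including any correction now being made, gives

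$$\sum4^\nu\le\frac{144\beta_j}{m_ca_c^2}\le\frac{144b_j}{\ell^4}.$$

There are at most $\ell$ channels. The record of level $j$ thus has at most $144C_0b_j/\ell\le b_j$ bits. So the loop terminates without aborting. When it terminates,

$$\|M_j-\mu\phi\|\le(14\Lambda+1)e_{c,j+1}\le e_{c,j}.$$

This proves (5), and $e_{c,1}=\alpha_c$. ∎

## Appendix B. Proofs for the trust region method

**Proof of Lemma 5.** Each iteration makes at most four queries. Between queries, it suffices to store:

- $x_k$, the anchors, the vectors $\hat g_l$, and $\bar s_k$;
- $\eta_k$, $k$, and the integer $\log_2(\sigma_k/\sigma_0)$;
- a constant number of flags.

The matrix $B_k$ is not stored. It is used only within the transition that produces $\bar s_k$ and $\eta_k$.

Positions are stored relative to $x_0$. Every stored real number lies on a fixed grid of spacing at least $N^{-O(1)}$. Its magnitude is at most $N^{O(1)}$, because $\sigma_k\ge\sigma_0$ and answers of norm above two cause a halt. There are $O(d(I+1))$ such numbers, so $b=O(d\log^2N)$.

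When a scale $l\ge1$ is refreshed, its minimality gives $\|x_k-y_{l-1}\|\le2D_l$. Hence its query has norm at most one. Assumption 2 gives the same bound for all other queries.

If the answers are accurate, each $\hat g_l$ is within $\varepsilon/(32(I+1))$ of $\nabla f(y_l)-\nabla f(y_{l-1})$, including the rounding error. These differences sum to $\nabla f(y_I)$. Also $\kappa_2\|x_k-y_I\|\le\kappa_2D_I\le\varepsilon/32$. This proves the first bound in (1). The other two follow by rescaling. ∎

**Proof of Lemma 6.** We omit the index $k$. Rounding gives $\|\bar s\|\le\|s\|$ and $\|\bar s-s\|\le\zeta$. The function $Q$ is $2\kappa_1$-Lipschitz.

(a) By (1) and Taylor's theorem,

$$\hat Q(\pm\bar s)\le\tfrac12s^\top Bs+\varepsilon_B\|s\|^2+\tfrac16L\|s\|^3+2\omega.$$

This is at most $\eta$ when $\sigma\ge L$. So $\sigma$ is doubled only when $\sigma<L$.

For (b) and (c), note that every successful iteration satisfies

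$$Q(\pm\bar s)\le\tfrac12s^\top Bs+\tfrac32\varepsilon_B\|s\|^2+\tfrac16\sigma\|s\|^3+3\omega.\tag{6}$$

(b) An inner step has length $\lambda\le\varepsilon/(4\kappa_2)$, and $\|B\|\le2\kappa_2$. It therefore decreases the model by at least $\lambda\varepsilon/2-\kappa_2\lambda^2\ge\lambda\varepsilon/4$. Hence $m_k(s)\le-\varepsilon t/4$.

We also have $\|s\|\le t\le r$, $\varepsilon_Br\le\varepsilon/32$ and $\sigma r^2=\varepsilon/16$. Combining these with (1) and (6),

$$f(x+\bar s)-f(x)\le\varepsilon t\Big(-\frac14+\frac1{16}+\frac3{64}+\frac1{96}\Big)+4\omega\le-\frac{\varepsilon t}8+4\omega.$$

If $t<r_{\min}$, the inner loop stopped with $\|g+Bs\|\le\varepsilon/2$. Therefore

$$\|\nabla f(x+\bar s)\|\le\frac\varepsilon2+\frac\varepsilon{16}+\varepsilon_Br+\frac L2r_{\min}^2+\kappa_2\zeta\le\frac{11\varepsilon}{16}.$$

(c) The random sign cancels the linear term. By (6), the expected change in $f$ is at most

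$$\gamma\rho^2\Big(-\frac14+\frac3{64}+\frac1{12}\Big)+3\omega\le-\frac{\gamma\rho^2}{10}+4\omega.$$

(d) This follows from the stopping rule and (1). ∎

**Proof of Theorem 2.** Lemma 5 gives $b=O(d\log^2N)$, so $\ell=O(\log N)$. Summing the sizes in Theorem 1 over the $I+2$ channels gives (2). Theorem 1 and the bound on the number of inner steps give the running time. Applying Theorem 1 for each fixed sign sequence shows that, with probability at least $9/10$, there is no abort and every answer is accurate.

*Decrease.* Let $\mathcal G_k$ be generated by all the samples and by $\xi_0,\dots,\xi_{k-1}$. Everything in iteration $k$ before the use of $\xi_k$ is $\mathcal G_k$-measurable. Let $\tau$ be the first iteration that returns, halts, or receives an inaccurate answer. Put $\tau=K$ if there is none. Then $\{k<\tau\}\in\mathcal G_k$.

Let $P$ be the sum of $t_k$ over successful gradient steps before $\tau$. Let $V$ be the sum of $\rho_k^2$ over successful curvature steps before $\tau$. Summing Lemma 6(b) and (c) in expectation gives

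$$\frac\varepsilon8\mathbb EP+\frac\gamma{10}\mathbb EV\le\Delta+4K\omega\le2\Delta.$$

In particular,

$$\mathbb EP\le16\Delta/\varepsilon,\qquad\mathbb EV\le20\Delta/\gamma.\tag{7}$$

*Iterations.* Before $\tau$, there are at most $P/r_{\min}$ successful gradient steps with $t_k\ge r_{\min}$. There are at most $V/\rho_{\min}^2$ successful curvature steps.

After a successful gradient step with $t_k<r_{\min}$, Lemma 6(b) and (1) keep the estimated gradient at most $3\varepsilon/4$ until the point moves. The next success, if there is one, is thus a curvature step. So the total number of successes is at most $P/r_{\min}+2V/\rho_{\min}^2+1$.

By the update of $\sigma_k$, unsuccessful iterations outnumber successes by at most $\log_2(\bar\sigma/\sigma_0)$. With (7), this gives $\mathbb E\tau\le K_0$. Hence $\tau\le10K_0<K$ with probability at least $9/10$. If in addition there is no abort and all answers are accurate, iteration $\tau$ returns an $(\varepsilon,\gamma)$-optimal point.

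*Evaluations.* Let $n_l$ count the refreshes of scale $l$ in iterations $1,\dots,\tau$. Each of them ends an interval, starting at the previous assignment of $y_l$, over which the iterate moved by more than $D_l$. For fixed $l$ these intervals are disjoint. The total path length is at most $P+V/\rho_{\min}$, so

$$n_lD_l\le P+V/\rho_{\min}.\tag{8}$$

On each such interval, either the gradient steps have total length at least $D_l/2$, or the signed curvature steps have a sum of norm at least $D_l/2$. The partial sums of the signed steps, stopped at $\tau$, form a martingale. The assignment times of $y_l$, capped at $\tau$, are bounded stopping times. By orthogonality, the squared martingale increments between these times have expected sum at most $\mathbb EV$. Hence

$$\mathbb En_l\le2\mathbb EP/D_l+4\mathbb EV/D_l^2.\tag{9}$$

Now treat the problem constants as fixed. A refresh of scale $l$ costs $\widehat O(D_l^2/\varepsilon^2+dD_l/\varepsilon)$ evaluations. Apply (9) to the first term and (8) to the second. By (7) and $D_l\le\kappa_1/\kappa_2$, the expected cost of all gradient estimates, including the initial one, is

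$$\widehat O\big(\varepsilon^{-3}+\varepsilon^{-2}\gamma^{-1}+d\varepsilon^{-2}+d\varepsilon^{-1}\gamma^{-2}\big).$$

The remaining channel costs $\widehat O(\varepsilon_B^{-2}+d/\varepsilon_B)$ evaluations per iteration. Since $K_0=O(\varepsilon_B^{-3})$, its expected cost through iteration $\tau$ is $\widehat O(\varepsilon_B^{-5}+d\varepsilon_B^{-4})$.

Both costs are bounded by (3), because

$$\varepsilon_B^{-1}=O(\gamma^{-1}+\varepsilon^{-1/2}),\qquad\varepsilon^{-2}\gamma^{-1}\le\varepsilon^{-3}+\gamma^{-3},\qquad\varepsilon^{-1}\gamma^{-2}\le\varepsilon^{-2}+\gamma^{-4}.$$

By Markov's inequality, the cost through iteration $\tau$ is at most ten times its expectation with probability at least $9/10$. The three events used in this proof hold together with probability at least $7/10$. ∎

## Appendix C. Proof of the lower bound

**Proof of Theorem 3.** The components depend only on the first coordinate, which we call $t$.

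If $\varepsilon\le\gamma$, take $h_1(t)=\sin t$ and $h_2(t)=\cos t$. Otherwise take

$$h_1(t)=-2\cos t-\tfrac14\cos2t,\qquad h_2(t)=h_1(t+\pi).$$

In both cases these functions and their first three derivatives are bounded by four. Thus $f_i=\theta_ih_1+\theta_i'h_2$ is admissible for all signs $\theta_i,\theta_i'$.

Draw all signs independently. Their means are $(\mathbb E\theta_i,\mathbb E\theta_i')=(4\alpha,0)$ under hypothesis 1 and $(0,4\alpha)$ under hypothesis 2. By Chebyshev's inequality, the absolute deviations of the two averages over $[n]$ sum to at most $\alpha/4$, except with probability $64/(n\alpha^2)\le1/20$. On this event, under hypothesis $j$, the first and second derivatives of $f$ are uniformly within $\alpha$ of those of $4\alpha h_j$.

An optimal point then identifies the hypothesis.

- If $\varepsilon\le\gamma$, it satisfies $|\cos t|\le1/2$ under hypothesis 1 and $|\sin t|\le1/2$ under hypothesis 2. These conditions are incompatible.
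- If $\gamma<\varepsilon$, it satisfies $h_j''(t)\ge-1/2$. We have $h_1''(t)=2\cos t(1+\cos t)-1\le-1$ whenever $\cos t\le0$. So hypothesis 1 forces $\cos t>0$, and hypothesis 2 forces $\cos t<0$.

The algorithm therefore identifies each hypothesis with probability at least $2/3-1/20$. The two laws of its observations have total variation distance at least $7/30$.

Suppose it accesses at most $m$ components. Each newly accessed component reveals an independent pair of signs, however its index was chosen. The relative entropy between the two laws of one pair is

$$2\alpha\log\frac{1+4\alpha}{1-4\alpha}\le22\alpha^2.$$

The chain rule and Pinsker's inequality give $(7/30)^2\le11m\alpha^2$. Hence $m\ge\alpha^{-2}/250$. ∎
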